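# Repeated Bilateral Trade with a Capped Spread

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study repeated bilateral trade with partial feedback when the prices posted to the seller and to the buyer may differ by at most $\delta$. Against a $\sigma$-smooth adversary, one price is known to give linear regret, while two unrestricted prices give regret of order $T^{3/4}$. We show that every fixed cap $\delta<1$ leaves the regret linear, and that the best achievable approximation of the optimal gain from trade is $1+\Theta\big((1-\delta)/\sqrt\delta\big)$. The answer is different when adversarial valuations are smoothed by Gaussian noise. There, the minimax regret is linear with one price, $T^{2/3+o(1)}$ without a cap, and $T^{4/5+o(1)}$ under every fixed positive cap. The matching bounds behind the exponent $4/5$ are our main technical result.

## 1 Introduction

In bilateral trade, an intermediary tries to move a good from a seller to a buyer whose valuations are private. Since no truthful, individually rational and budget-balanced mechanism is efficient in general (Myerson and Satterthwaite, 1983), much work concentrates on posted prices. In the online version of the problem (Cesa-Bianchi et al., 2021), a new pair of agents arrives in every round, and prices must be learned from their accept/reject decisions.

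Cesa-Bianchi, Cesari, Colomboni, Fusco and Leonardi (2023) found a dichotomy for smoothed adversaries. A learner that quotes the same price to both agents has linear regret. A learner that may charge the buyer more than it pays the seller has regret $\widetilde\Theta(T^{3/4})$. The second price serves only to gather information, and their algorithm sometimes quotes prices at opposite ends of the range of valuations. But the difference between the two prices is the intermediary's fee, which may be limited by contract or regulation. We therefore ask:

*How far apart must the two prices be allowed to go?*

> **Learning Protocol with Spread Cap $\delta$.** For $t=1,\dots,T$:
> 1. The adversary, knowing the past, privately chooses the distribution of $(S_t,B_t)$.
> 2. The learner posts real prices $P_t$ to the seller and $Q_t$ to the buyer, with $0\le Q_t-P_t\le\delta$.
> 3. The learner earns the hidden reward $\mathrm{GFT}_t(P_t,Q_t)$ and receives feedback.

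The gain from trade is
$$\mathrm{GFT}_t(p,q)=(B_t-S_t)\,\mathbb I\{S_t\le p\le q\le B_t\},$$
and $\mathrm{GFT}_t(p)=\mathrm{GFT}_t(p,p)$. All results also hold if the fee is subtracted from the gain, because our upper bounds only count rounds with equal prices. *Two-bit feedback* reveals $\mathbb I\{S_t\le P_t\}$ and $\mathbb I\{Q_t\le B_t\}$. *One-bit feedback* reveals only their product. Our upper bounds use one bit and hold against adaptive adversaries. Our lower bounds allow two bits and use i.i.d. adversaries.

We consider the two standard ways of smoothing an adversary.

**Definition 1.** A *$\sigma$-smooth adversary* chooses distributions on $[0,1]^2$ with density at most $1/\sigma$. A *$\tau$-Gaussian adversary* chooses a center $(x_t,y_t)\in[0,1]^2$, possibly at random, and $(S_t,B_t)$ is obtained by adding independent $\mathcal N(0,\tau^2)$ noise to each coordinate. The learner knows $\tau$.

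The first model is that of Cesa-Bianchi et al. (2023). The second follows Spielman and Teng (2004). Its densities are also bounded, but its valuations can leave $[0,1]$.

As in Azar et al. (2022), the $\alpha$-regret of a learner is
$$\sup_p\ \mathbb E\sum_{t=1}^T\mathrm{GFT}_t(p)-\alpha\,\mathbb E\sum_{t=1}^T\mathrm{GFT}_t(P_t,Q_t).$$
The regret is the case $\alpha=1$, and $R_T^\star$ is its minimax value. We write $\alpha^\star(\delta)$ for the infimum of the $\alpha$ for which the minimax $\alpha$-regret against a $\sigma$-smooth adversary is at most $o(T)$.

### 1.1 Overview of results

| | $\sigma$-smooth, $\sigma\le1/2$ | $\tau$-Gaussian, $\tau\le1/4$ |
|---|---|---|
| One price | $\alpha^\star=\infty$ | $R_T^\star=\Theta(T)$ |
| Fixed cap $\delta\in(0,1)$ | $\alpha^\star=1+\Theta\big(\frac{1-\delta}{\sqrt\delta}\big)$ | $R_T^\star=T^{4/5+o(1)}$ |
| No cap | $\alpha^\star=1$ (Cesa-Bianchi et al., 2023) | $R_T^\star=T^{2/3+o(1)}$ |

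- Against a $\sigma$-smooth adversary, we determine $\alpha^\star(\delta)-1$ up to an absolute constant factor for all $\delta$ (Theorems 1 and 2). A small cap lets the learner secure a $\Theta(\sqrt\delta)$ fraction of the optimum.
- If the fee is instead capped at a fixed percentage of the price, no constant fraction can be secured, however large the percentage (Theorem 3).
- Against a Gaussian adversary, the cap $\delta=(\ln T)^{-a}$ gives minimax regret $T^{1-1/(5+4a)+o(1)}$ for every $a\ge-1/2$ (Theorems 4 and 5, Corollary 1). Thus every exponent in $[2/3,1)$ occurs, and all constant caps give $4/5$.

The two smoothed models give opposite answers to our question. If the cap may depend on $T$, sublinear regret is possible in the first exactly when the cap grows to cover the whole range of valuations. In the second it is possible exactly when $\delta\ge T^{-o(1)}$.

### 1.2 Technical challenges and our techniques

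For a distribution of $(S,B)$, let $H(p,q)=\mathbb P(S\le p,\,B\ge q)$, and let $g(p)$ be the expected gain from trade of the price $p$. Writing $B-S=(p-S)+(B-p)$ gives the decomposition of Cesa-Bianchi et al. (2021):
$$g(p)=\int_0^\infty\big[H(p-z,p)+H(p,p+z)\big]\,dz. \tag{1}$$
A capped learner can sample the integrand only for $z\le\delta$.

**What a cap hides.** View each pair of agents as an interval $[S,B]$. Among intervals longer than $\delta$, the learner can find out where the endpoints are, but not how they are matched. Rematching turns a chain of short intervals into a long one without changing the feedback. Very long intervals are a poor hiding place, because a random price is likely to hit them. The two effects balance at length $\sqrt\delta$.

**The exponent $4/5$.** Gaussian noise makes $H$ analytic, so its values at small spreads determine $g$. The difficulty is the instability of this extrapolation. We construct perturbations that change $H$, at spread $z$, by about $e^{-z^2/4}(z/k)^k$. Up to factors $e^{O(k)}$, this is $k^{-k}$ at any constant spread and $k^{-k/2}$ near $z=\sqrt k$. By (1), the gain changes by $\varepsilon\approx k^{-k/2}$ while the feedback changes by only $\varepsilon^2$. Detection takes $\varepsilon^{-4}$ costly rounds, and balancing this against $\varepsilon T$ gives $T^{4/5}$. For the upper bound we construct an estimator with bias about $\varepsilon$ and range about $1/\varepsilon$.

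### 1.3 Additional related works

Azar et al. (2022) study arbitrary, unsmoothed valuations. With partial feedback, they show that the best ratio is $2$ with two unrestricted prices and is unbounded with one price. Later work gives the learner more freedom or more information. It allows subsidies financed by earlier profits (Bernasconi et al., 2024; Chen et al., 2025), a sublinear deficit (Lunghi et al., 2026), or observation of one valuation (Jin, 2026). To our knowledge, caps on the spread have not been studied.

Lemma 1 below is the Blind-Exp3 scheme of Cesa-Bianchi et al. (2023), stated for a general estimator. Theorem 1 truncates the estimator of Azar et al. (2022). Lemma 2 extends the indistinguishability argument that Cesa-Bianchi et al. (2021) use for one price.

Our Gaussian lower bound uses moment matching, in the tradition of Lepski et al. (1999) and Cai and Low (2011). Extrapolating noisy analytic functions by polynomials is also a classical idea; see Demanet and Townsend (2019) and Batenkov et al. (2019). Lattimore (2022) constructs abstract partial monitoring games with any regret exponent in $[1/2,1]$. Here a continuum of exponents arises within one pricing problem.

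## 2 Warm-up: the $\sigma$-smooth adversary

Throughout, $H_t$ and $g_t$ refer to the distribution chosen in round $t$.

### 2.1 Learning from a blind estimator

Let $G$ be a finite set of at least two prices. An *estimation procedure of size $M\ge1$* posts a random admissible pair, observes one bit, and returns numbers $\hat r(p)$, $p\in G$, with $|\hat r(p)|\le M$ and $\mathbb E[\hat r(p)^2]\le M$. Let $r_t(p)$ be the mean of $\hat r(p)$ under the distribution of round $t$.

> **Blind exponential weights.** Set $\gamma=(M\ln|G|/T)^{1/3}$ and $\eta=\gamma^2/M$. Start with unit weights on $G$, and let $\pi_t$ be the normalized weights at time $t$. In each round:
> - with probability $\gamma$, *explore*: run the procedure and multiply the weight of each $p$ by $\exp(\eta\hat r(p)/\gamma)$;
> - otherwise, *exploit*: post a single price drawn from $\pi_t$.

We assume $\gamma\le1$, since otherwise the bounds of Theorems 1 and 5 are trivial.

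**Lemma 1.** Whatever is posted in exploitation rounds, every $p\in G$ satisfies
$$\mathbb E\sum_{t=1}^T\big(r_t(p)-\langle\pi_t,r_t\rangle\big)\le2\gamma T.$$

*Proof.* Let $X_t=\hat r/\gamma$ in exploration rounds and $X_t=0$ otherwise. Then $|\eta X_t|\le\gamma\le1$. Applying $e^x\le1+x+x^2$ to the growth of the total weight gives
$$\sum_t\big(X_t(p)-\langle\pi_t,X_t\rangle\big)\le\frac{\ln|G|}\eta+\eta\sum_t\langle\pi_t,X_t^2\rangle.$$
Given the past and the adversary's choice, $X_t$ has mean $r_t$ and second moments at most $M/\gamma$. So each term on the right has expectation at most $\gamma T$. ∎

### 2.2 Securing a $\sqrt\delta$ fraction

Define
$$(\alpha_1,\alpha_2)=\begin{cases}\big(\frac1{2\sqrt\delta},\frac1{2\sqrt\delta}\big)&0<\delta\le\frac14,\\[2pt] \big(1,\frac1{4\delta}\big)&\frac14<\delta\le\frac12,\\[2pt] (1,\,1-\delta)&\frac12<\delta\le1,\end{cases}$$
and let $\bar\alpha=\alpha_1+\alpha_2$. In each case $\bar\alpha\le1+(1-\delta)/\sqrt\delta$.

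**Theorem 1.** For all $\sigma,\delta\in(0,1]$, there is a learner with one-bit feedback and cap $\delta$ whose $\bar\alpha$-regret against every $\sigma$-smooth adversary is $O\big((\bar\alpha\ln^{1/3}T+1/\sigma)\,T^{3/4}\big)$.

*Proof.* We first check that
$$\ell\le\alpha_1\min\{\ell,\delta\}+\alpha_2\ell^2\qquad\text{for all }\ell\in[0,1]. \tag{2}$$
For $\ell\le\delta$, this holds because $\alpha_1\ge1$. Let $\ell>\delta$. In the first two cases $4\alpha_1\alpha_2\delta=1$, and (2) is the AM–GM inequality. In the third, the difference between the two sides is $(1-\ell)(\delta-(1-\delta)\ell)\ge0$.

Let $K=\lceil T^{1/4}\rceil$ and $G=\{1/K,\dots,1\}$. The estimation procedure draws $p'\in G$ and $Z\in[0,\delta]$ uniformly, and posts $(p'-Z,p')$ or $(p',p'+Z)$ according to a fair coin. It returns $2\delta K$ times the observed bit at $p'$, and zero elsewhere. It has size $M=4K$, and $r_t(p)$ is the conditional expectation of
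$$\big(\min\{p-S_t,\delta\}+\min\{B_t-p,\delta\}\big)\,\mathbb I\{S_t\le p\le B_t\}.$$
When the indicator is one, the first factor lies between $\min\{B_t-S_t,\delta\}$ and $B_t-S_t$. Moreover, $\int_0^1g_t$ is the conditional expectation of $((B_t-S_t)^+)^2$. Hence (2) gives
$$r_t(p)\le g_t(p)\le\alpha_1r_t(p)+\alpha_2\int_0^1g_t. \tag{3}$$

Run blind exponential weights with one change: in an exploitation round, with probability $\alpha_2/\bar\alpha$, replace the price by a uniform price in $[0,1]$. For every $p\in G$, Lemma 1 and (3) yield
$$\bar\alpha\,\mathbb E\sum_t\mathrm{GFT}_t(P_t,Q_t)\ \ge\ \mathbb E\sum_t\Big(\alpha_1\langle\pi_t,r_t\rangle+\alpha_2\int_0^1g_t\Big)-\bar\alpha\gamma T\ \ge\ \mathbb E\sum_tg_t(p)-3\bar\alpha\gamma T.$$
Each $g_t$ is $(1/\sigma)$-Lipschitz (Cesa-Bianchi et al., 2023, Lemma 1), so restricting the benchmark to $G$ loses at most $T/(\sigma K)$. Substituting $K$ and $\gamma$ completes the proof. ∎

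For $\delta>1/2$, it follows that the ordinary regret is at most $(1-\delta)T+\widetilde O(T^{3/4})$.

### 2.3 Lower bounds by rematching

Call $(s,b)$ *wide* if no admissible pair of prices is rejected by both agents. Under the cap $\delta$, every pair with $b-s\ge\delta$ is wide. We identify $(s,b)$ with the interval $[s,b]$.

**Lemma 2.** Let $\mu_j=\mu^\circ+\nu_j$, $j=1,\dots,J$, be nonzero, finitely supported measures on $\{0<s<b<1\}$. Suppose that the $\nu_j$ are supported on wide pairs, and that neither marginal of $\nu_j$ depends on $j$. Put $g_j(p)=\int(b-s)\mathbb I\{s\le p\le b\}\,d\mu_j$. If $\sigma\le1/2$ and
$$0\le\alpha<\frac{\sum_j\max_pg_j(p)}{\max_p\sum_jg_j(p)}, \tag{4}$$
then every learner with two-bit feedback has $\alpha$-regret $\Omega(T)$ against some i.i.d. $\sigma$-smooth adversary.

*Proof.* Spread each atom $(s,b)$ uniformly over $[s-\zeta,s]\times[b,b+\zeta]$. This preserves wideness and the equality of marginals, and does not decrease any $g_j$.

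For small $\zeta$, enlarged intervals can share a point only if the original intervals intersect pairwise, and hence share a point. So the denominator of (4) grows by $O(\zeta)$, and we can fix $\zeta$ for which (4) still holds.

Multiply all measures by a common small factor, so that their densities are at most $2$ and their common mass is at most $1$. Put the remaining mass uniformly on $\{s>b\}$, where no trade occurs. We obtain $J$ distributions that are $\frac12$-smooth. Their gain functions, still denoted $g_j$, satisfy (4).

Fix an admissible $(p,q)$. Under $\nu_j$, the outcome "both reject" has measure zero. So "only the seller rejects" has measure $\nu_j(s>p)$, and "only the buyer rejects" has measure $\nu_j(b<q)$. Neither depends on $j$.

The feedback, and therefore $P_t$, has the same law in all $J$ instances. Since $\mathrm{GFT}_t(p,q)\le\mathrm{GFT}_t(p)$, the $J$ values of the $\alpha$-regret sum to at least
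$$T\Big(\sum_j\max_pg_j(p)-\alpha\max_p\sum_jg_j(p)\Big).\qquad∎$$

**Theorem 2.** Let $\sigma\le1/2$ and $\delta\in(0,1)$. With two-bit feedback,
$$\alpha^\star(\delta)\ge\max\Big\{1+\frac{1-\delta}{4(1+\delta)},\ \frac1{\sqrt{8\delta}}-O(1)\Big\}.$$
Consequently, $\alpha^\star(\delta)=1+\Theta\big((1-\delta)/\sqrt\delta\big)$ and $\alpha^\star(0)=\infty$, under either feedback model.

*Proof.* Both constructions have a small parameter $\zeta$. We evaluate gains in the limit $\zeta\to0$.

**First bound.** Let $s_1=\zeta$, $s_2=4\zeta$, $b_1=\delta+5\zeta$ and $b_2=1-\zeta$. Define:

- $\nu_1$, with unit masses on $[s_1,b_2]$ and $[s_2,b_1]$;
- $\nu_2$, with unit masses on $[s_1,b_1]$ and $[s_2,b_2]$;
- $\mu^\circ$, with mass $(1+\delta)/(2\zeta)$ on $[2\zeta,3\zeta]$.

On $[2\zeta,3\zeta]$ we have $g_1=(3+\delta)/2$ and $g_2=(1+3\delta)/2$. On $[s_2,b_1]$ both equal $1+\delta$. Elsewhere their sum is at most $1+\delta$. So the ratio in (4) tends to $(5+3\delta)/(4+4\delta)$, which is the first bound.

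**Second bound.** We may assume that $\delta$ is small. Let $N=\lceil1/\delta\rceil-2$ and $n=\lceil\sqrt{2/\delta}\rceil-1$. For $0\le i\le N$, put $s_i=\zeta+i(\delta+\zeta)$ and $b_i=s_i+\delta$. These points lie in $(0,1)$, and $b_i<s_{i+1}$.

Start from unit masses on the chain $I_i=[s_i,b_{i+1}]$, $0\le i<N$, and let $\mu^\circ=0$. For each of the $J=N-2n+1$ indices $j\in\{n,\dots,N-n\}$, obtain $\nu_j$ by replacing $I_{j-n},\dots,I_{j+n-1}$ with

- the two *long* intervals $[s_{j-n},b_j]$ and $[s_j,b_{j+n}]$;
- the intervals $[s_i,b_i]$ with $0<|i-j|<n$.

All intervals are wide, and the left and right endpoints are unchanged. The price $s_j$ lies in both long intervals, so $\max g_j\ge2(n+1)\delta$.

The number of intervals containing a price depends only on the endpoints, so it is at most two in every instance. Intervals that are not long therefore contribute at most $4\delta$ to $g_j(p)$. A given price lies in the left long interval for at most $n+1$ values of $j$, and likewise for the right one. Thus $\sum_jg_j(p)\le4J\delta+2(n+1)^2\delta$, and the ratio in (4) is at least
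$$\frac{n+1}{2+(n+1)^2/J}=\frac1{\sqrt{8\delta}}-O(1).$$

For the last statement, use the second bound when $\delta$ is below a small constant and the first otherwise, together with Theorem 1. The case $\delta=0$ follows by monotonicity. ∎

**Theorem 3.** Replace the cap by the constraint $P_t\le Q_t\le\beta P_t$, for any fixed $\beta\ge1$. For $\sigma\le1/2$ and every finite $\alpha\ge1$, the minimax $\alpha$-regret with two-bit feedback is $\Omega(T)$.

*Proof.* We may assume $\beta\ge2$. Pairs with $b\ge\beta s$ are now wide. Fix $n$. For $0\le i\le n^2$, let $s_i=s_0(2\beta)^i$ and $b_i=\beta s_i$, where $s_0>0$ is small enough that all these points are below $1$.

Start from mass $1/s_i$ on $I_i=[s_i,b_{i+1}]$, $0\le i<n^2$. Each interval contributes at most $2\beta^2$, so every price gains at most $4\beta^2$.

For $j\in\{0,n,\dots,n^2-n\}$, define $\nu_j$ as follows. For each $l$ with $j<l\le j+n$:

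- remove mass $1/s_l$ from each of $I_j,\dots,I_{l-1}$;
- add mass $1/s_l$ to the *long* interval $[s_j,b_l]$ and to each $[s_i,b_i]$ with $j<i<l$.

This is possible because $\sum_{l>i}1/s_l\le1/s_i$, and it preserves both marginals.

Each long interval contributes between $1$ and $\beta$, so $g_j(s_j)\ge n$. The other intervals still contribute at most $4\beta^2$ at any price, because $[s_i,b_i]\subset I_i$. A price meets the long intervals of at most two instances. The ratio in (4) is therefore at least $n^2/(4\beta^2n+2\beta n)$, which is unbounded in $n$. ∎

## 3 A $T^{4/5}$ lower bound: two bits and Gaussian noise

In this section and the next, $c$ and $C$ are positive constants that depend only on $\tau$ and may change from line to line. For an integer $k$ and a cap $\delta\in[0,\infty]$, we put
$$d=\min\{\delta/\tau,\ \sqrt k\}.$$
In the proofs, we subtract $1/2$ from all valuations and prices and divide by $\tau$. The noise becomes standard Gaussian, with density $\varphi$ and distribution function $\Phi$. Centers range over $[-A,A]^2$ with $A=1/(2\tau)$, the cap becomes $\delta/\tau$, and the regret changes by the factor $\tau$.

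**Theorem 4.** Let $\tau\le1/4$. There is an absolute constant $k_0$ such that, for all $k\ge k_0$, all $T$ and all $\delta\in[0,\infty]$, every learner with two-bit feedback has regret at least
$$\min\Big\{T\Big(\frac c{\sqrt k}\Big)^k,\ \Big(\frac{ck}d\Big)^{2k-1}\Big\}$$
against some i.i.d. $\tau$-Gaussian adversary. For $\delta=0$, the second term is $+\infty$.

The proof has three steps. We construct two adversaries, bound the cost of each action, and compare that cost with the information the action provides.

### 3.1 The construction of two hard adversaries

Since $A\ge2$, centers in $[-2,2]^2$ are available. Let $\mu_0$ put mass $0.495$ on each of $(2,2)$ and $(-2,-2)$, and spread mass $0.01$ uniformly over $[-2,2]^2$. Denote by $H_0$ and $g_0$ the functions obtained when centers are drawn from $\mu_0$.

The function $g_0$ is even, because $\mu_0$ is invariant under $(x,y)\mapsto(-y,-x)$. It is continuous and vanishes at infinity. By direct computation, the center $(x,x)$ has gain function $\varphi(p-x)$. Every center in the square has gain at most $\mathbb E|B-S|<6$. Hence $g_0(0)<0.12$ and $g_0(2)>0.19$. We can therefore fix $0<\rho_0<2<\rho_1$ such that
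$$g_0(p)\le0.13\qquad\text{whenever }|p|\notin[\rho_0,\rho_1]. \tag{5}$$

Fix a $C^\infty$ probability density $\chi$ supported in $(0,1)$, and define
$$u_1(w)=\chi(w)-\chi(-w),\qquad u_2(v)=e^{v^2/4}\,2^{-k}\sum_{j=0}^k\binom kj(-1)^{k-j}\chi\Big(v-\frac jk\Big),$$
$$u(x,y)=u_1\Big(\frac{x+y}2\Big)\,u_2(y-x).$$
The function $u$ is supported in $(-2,2)^2$, and $\partial_x\partial_yu$ is bounded uniformly in $k$. So, for a small absolute constant $\theta>0$,
$$\mu_\pm=\mu_0\pm2\pi\theta\,\partial_x\partial_yu\;dx\,dy$$
are probability measures with the same marginals as $\mu_0$. The two adversaries draw their centers i.i.d. from $\mu_+$ and from $\mu_-$. The law of $S$ is the same under both, and so is the law of $B$.

**Trade probabilities.** For a pair of prices, write $m=(p+q)/2$ and $z=q-p$. The center $(x,y)$ gives $H(p,q)=\Phi(p-x)\Phi(y-q)$. We integrate by parts in $x$ and $y$, and pass to the variables $w=(x+y)/2$ and $v=y-x$. The Jacobian is $1$, and
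$$2\pi\,\varphi(p-x)\varphi(y-q)=e^{-(m-w)^2}e^{-(z-v)^2/4}.$$
Therefore
$$H_\pm(p,q)=H_0(p,q)\mp\theta\,\Psi(m)F(z), \tag{6}$$
where
$$\Psi(m)=\int_0^1\chi(w)\big[e^{-(m-w)^2}-e^{-(m+w)^2}\big]\,dw,$$
$$F(z)=\int e^{-(z-v)^2/4}u_2(v)\,dv=e^{-z^2/4}\Big(\frac{e^{z/(2k)}-1}2\Big)^k\int_0^1e^{zv/2}\chi(v)\,dv.$$
Since $t\le e^t-1\le te^t$ for $t\ge0$,
$$e^{-z^2/4}\Big(\frac z{4k}\Big)^k\le F(z)\le e^{-z^2/4+z}\Big(\frac z{4k}\Big)^k\qquad(z\ge0). \tag{7}$$
The function $\Psi$ is odd, with $|\Psi(m)|\le2e^{-m^2+2|m|}$. For $m\ge2$,
$$-\Psi'(m)=\int_0^1\chi(w)\int_{m-w}^{m+w}(4t^2-2)e^{-t^2}\,dt\,dw\ \ge\ c\,e^{-(m+1)^2}. \tag{8}$$

**Expected gain from trade.** By (1) and (6), $g_\pm=g_0\pm\Gamma$, where $\Gamma$ is the odd function
$$\Gamma(p)=\theta\int_0^\infty F(z)\big[\Psi(z/2-p)-\Psi(z/2+p)\big]\,dz.$$

**Claim 1.** For all large $k$, we have $\sup|\Gamma|\le0.01$, and $\Gamma(p)\ge\varepsilon:=(c/\sqrt k)^k$ for all $p\in[\rho_0,\rho_1]$.

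*Proof.* By (7), $\int_0^\infty F\le(C/\sqrt k)^k$, which gives the first statement.

For the second, let $z_0=2\rho_1+4$ and assume $\sqrt k\ge z_0$. By (8), for every $z\ge z_0$ the bracket in the definition of $\Gamma$ is at least $c\,e^{-(z/2+\rho_1+1)^2}>0$. On $[\sqrt k,2\sqrt k]$, the bracket is at least $ce^{-4k}$ and $F\ge e^{-k}(4\sqrt k)^{-k}$. So the range $z\ge z_0$ contributes at least $(c/\sqrt k)^k$.

By (7), the range $z<z_0$ contributes at most $(C/k)^k$ in absolute value. For large $k$, this is less than half of the previous amount. ∎

### 3.2 The cost of a wrong price and of a spread

The *cost* of $(p,q)$ under $\mu_\pm$ is $\max g_\pm$ minus the expected gain of $(p,q)$. It is at least $\max g_\pm-g_\pm(p)$.

**Claim 2.** Under $\mu_+$, every pair with $p\le0$ costs at least $\varepsilon$. Under $\mu_-$, so does every pair with $p>0$. Under both, a pair with spread $z$ costs at least $c\min\{z,1\}$.

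*Proof.* We have $g_+(2)=g_-(-2)>0.19$. If $|p|\notin[\rho_0,\rho_1]$, then (5) and Claim 1 show that the cost is at least $0.05$, which suffices for all three statements.

If $p\in[-\rho_1,-\rho_0]$, then $g_+(-p)-g_+(p)=2\Gamma(-p)\ge2\varepsilon$. The case of $\mu_-$ is symmetric. Finally,
$$\mathrm{GFT}(p)-\mathrm{GFT}(p,q)\ge\mathbb I\{S\le p-1,\ p\le B<q\}.$$
For $|p|\le\rho_1$ and any center in $[-2,2]^2$, this event has probability at least $c\min\{z,1\}$. ∎

### 3.3 Relating information to regret

**Claim 3.** Let $\kappa=(Cd/k)^{2k-1}$. For every admissible pair, the KL divergence between its feedback laws under $\mu_+$ and $\mu_-$ is at most $\kappa$ times its cost under $\mu_+$.

*Proof.* The marginals agree, so by (6) the probability of each of the four outcomes differs by $2\theta|\Psi(m)|F(z)$ between the two adversaries. Under either adversary, each outcome has probability at least
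$$\Phi(-|p|-2)\,\Phi(-|q|-2)\ \ge\ \varphi(|p|+3)\,\varphi(|q|+3)\ \ge\ c\,e^{-m^2-z^2/4-6|m|-3z}.$$
We bound KL by the $\chi^2$ divergence and use (7) to get
$$\mathrm{KL}\le C\,e^{-m^2+10|m|}\,e^{-z^2/4+5z}\,(z/k)^{2k}\le C\,e^{-z^2/8}(z/k)^{2k}.$$
This vanishes at $z=0$. For $z>0$, Claim 2 shows that the ratio of divergence to cost is at most
$$Ck^{-2k}e^{-z^2/8}\max\{z^{2k-1},z^{2k}\}.$$
If $\delta/\tau\le\sqrt k$, then $z\le d$, and this is at most $Ck^{-2k}d^{2k-1}(1+d)$. Otherwise $d=\sqrt k$, and we use $e^{-z^2/8}z^{2k}\le(8k)^k$. In both cases the ratio is at most $(Cd/k)^{2k-1}$. ∎

*Proof of Theorem 4.* Let $\mathbb P_\pm$ be the laws of the learner's prices and feedback against the two adversaries, and let $R_\pm$ be the regrets. The chain rule and Claim 3 give $\mathrm{KL}(\mathbb P_+\,\|\,\mathbb P_-)\le\kappa R_+$.

If $\kappa R_+>1/2$, then $R_+>1/(2\kappa)$. Otherwise, Pinsker's inequality bounds the total variation distance by $1/2$, and Claim 2 gives
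$$R_++R_-\ge\varepsilon\sum_{t=1}^T\big[\mathbb P_+(P_t\le0)+\mathbb P_-(P_t>0)\big]\ge\frac{\varepsilon T}2.$$
Hence $\max\{R_+,R_-\}\ge\min\{\varepsilon T/4,\,1/(2\kappa)\}$. Adjusting $c$ proves the theorem. ∎

## 4 A $T^{4/5}$ upper bound: one bit and Gaussian noise

The main step is a rule that approximates the integral (1) using only spreads in $[0,d]$. We take a finite difference of the integrand, divide out the Gaussian density, and interpolate what remains. We use the bound $(\mathbb E|Z|^n)^{1/n}\le\sqrt n$ for a standard Gaussian $Z$.

**Lemma 3.** Let $k\ge2$, $0<d\le\sqrt k$ and $h=d/k$. There are weights $\omega_0,\dots,\omega_k$ with $\sum_j|\omega_j|\le(C\sqrt k/d)^k$ such that, for every $|\xi|\le2A$, the function $f(z)=\Phi(\xi-z)$ satisfies
$$\Big|\int_0^\infty f(z)\,dz-\sum_{j=0}^k\omega_jf(jh)\Big|\le\Big(\frac C{\sqrt k}\Big)^k.$$

*Proof.* We have $f(z)-f(z+h)=\varphi(z)L(z)$, where
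$$L(z)=\int_0^he^{(\xi-t)z-(\xi-t)^2/2}\,dt.$$
Put $A'=2A+1$. Since $h\le1$, we have $|L^{(k)}(z)|\le hA'^ke^{A'z}$ for $z\ge0$.

Since $f$ vanishes at $+\infty$, it satisfies $f(z)=\sum_{i\ge0}(\varphi L)(z+ih)$. Integrating gives
$$\int_0^\infty f=\int_0^\infty N\varphi L,\qquad\text{where }N(z)=\lfloor z/h\rfloor+1\le\frac{z+d}h.$$
Let $\lambda_0,\dots,\lambda_{k-1}$ be the Lagrange polynomials of the nodes $0,h,\dots,(k-1)h$, and let $\widetilde L=\sum_jL(jh)\lambda_j$. Define
$$e_j=\frac1{\varphi(jh)}\int_0^\infty N\varphi\lambda_j,\qquad\omega_j=e_j-e_{j-1},$$
with $e_{-1}=e_k=0$. These weights do not depend on $\xi$, and
$$\sum_{j=0}^k\omega_jf(jh)=\sum_{j=0}^{k-1}e_j\,\varphi(jh)L(jh)=\int_0^\infty N\varphi\widetilde L.$$

**Error.** The Lagrange remainder formula gives
$$|L(z)-\widetilde L(z)|\le hA'^ke^{A'(z+d)}\frac{(z+d)^k}{k!}\qquad(z\ge0).$$
By Cauchy–Schwarz and $d\le\sqrt k$, the error of the rule is at most
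$$\frac{A'^k}{k!}\int_0^\infty(z+d)^{k+1}e^{A'(z+d)}\varphi(z)\,dz\le\frac{(C\sqrt k)^{k+1}}{k!}\le\Big(\frac C{\sqrt k}\Big)^k.$$

**Size of the weights.** For $z\ge0$,
$$|\lambda_j(z)|\le\frac{(z+d)^{k-1}}{h^{k-1}\,j!\,(k-1-j)!}.$$
Summing over $j$,
$$N(z)\sum_j|\lambda_j(z)|\le\frac{2^{k-1}k^k}{(k-1)!}\Big(\frac{z+d}d\Big)^k\le C^k\Big(\frac{z+d}d\Big)^k.$$
Also $1/\varphi(jh)\le\sqrt{2\pi}\,e^{k/2}$. Integrating against $\varphi$ gives $\sum_j|e_j|\le(C\sqrt k/d)^k$, and $\sum_j|\omega_j|\le2\sum_j|e_j|$. ∎

Exploring every price of a fine grid separately would cost a further power of $T$, so we also interpolate in the price. Let $p_1=-A,\dots,p_k=A$ be equally spaced, with Lagrange polynomials $\ell_1,\dots,\ell_k$. The computation just used for the $\lambda_j$ gives
$$\sum_i|\ell_i(p)|\le(2e)^{k-1}\qquad\text{for }p\in[-A,A]. \tag{9}$$

> **Estimation procedure with a capped spread**
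> 1. Draw $i\in\{1,\dots,k\}$ and $j\in\{0,\dots,k\}$ independently and uniformly.
> 2. Post $(p_i-jh,\,p_i)$ or $(p_i,\,p_i+jh)$ according to a fair coin, and observe the trade bit $Y$.
> 3. Return $\hat r(p)=2k(k+1)\,\ell_i(p)\,\omega_j\,Y$ for every $p\in G$.

The spread never exceeds $kh=d$, so the procedure respects the cap.

**Theorem 5.** For all $\tau>0$, $\delta\in(0,\infty]$ and $k,T\ge2$, there is a learner with one-bit feedback whose regret against every adaptive $\tau$-Gaussian adversary is at most
$$T\Big(\frac C{\sqrt k}\Big)^k+\Big(\frac{C\sqrt k}d\Big)^{2k/3}T^{2/3}\ln^{1/3}T.$$

*Proof.* Run blind exponential weights with the procedure above, on a grid $G$ of $T$ equally spaced points of $[-A,A]$. By Lemma 3 and (9), we may take $M=(C\sqrt k/d)^{2k}$.

**Discretization.** Fix a round with center $(x,y)$, and let $\psi(t)=t\Phi(t)+\varphi(t)$. By (1),
$$g_t(p)=\Phi(y-p)\,\psi(p-x)+\Phi(p-x)\,\psi(y-p). \tag{10}$$
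The variables $B-S$ and $(S+B)/2$ are independent Gaussians, and trade occurs when $|(S+B)/2-p|\le(B-S)/2$. So $g_t$ decreases as $p$ moves away from $(x+y)/2$, and the benchmark price may be taken in $[-A,A]$. On this interval $g_t$ is bounded by $C$ and is $C$-Lipschitz. Passing to $G$ therefore loses at most $C$ in total.

**Bias.** The mean of the estimator is $r_t(p)=\sum_i\ell_i(p)\,\tilde g_t(p_i)$, where
$$\tilde g_t(p)=\sum_j\omega_j\big[H_t(p-jh,p)+H_t(p,p+jh)\big].$$
Here
$$H_t(p-z,p)=\Phi(y-p)\,\Phi(p-x-z),\qquad H_t(p,p+z)=\Phi(p-x)\,\Phi(y-p-z).$$
As functions of $z$, both are a constant in $[0,1]$ times a function covered by Lemma 3. Thus $|\tilde g_t(p_i)-g_t(p_i)|\le(C/\sqrt k)^k$.

By (10), $g_t$ is an entire function with $|g_t(\zeta)|\le Ce^{C|\zeta|^2}$. Cauchy's estimate on circles of radius $\sqrt k$ gives $|g_t^{(k)}|/k!\le(C/\sqrt k)^k$ on $[-A,A]$. By the remainder formula, $\sum_i\ell_i(p)g_t(p_i)$ is within $(C/\sqrt k)^k$ of $g_t(p)$. Together with (9), this yields
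$$\max_{p\in G}|r_t(p)-g_t(p)|\le(C/\sqrt k)^k.$$

**Regret.** Exploration rounds lose at most $C\gamma T$ in expectation. By Lemma 1, the regret is at most $C+C\gamma T+2T(C/\sqrt k)^k$. Substituting $\gamma T=(MT^2\ln T)^{1/3}$ completes the proof. ∎

It remains to choose $k$ in the two bounds.

**Corollary 1.** Fix $\tau\le1/4$, and let the cap depend on $T$. Under either feedback model:

1. If $\delta=(\ln T)^{-a+o(1)}$ with $a\ge-1/2$, then $R_T^\star=T^{1-\frac1{5+4a}+o(1)}$. In particular, $R_T^\star=T^{4/5+o(1)}$ for every fixed $\delta\in(0,\infty)$.
2. Without a cap, $R_T^\star=T^{2/3+o(1)}$.
3. $R_T^\star=o(T)$ if and only if $\delta\ge T^{-o(1)}$. With one price, $R_T^\star=\Theta(T)$.

*Proof.* For (1), let $E=T^{1/(5+4a)}$, and let $k$ be the largest integer with $k^{k/2}\le E$. Then $k=\Theta(\ln T/\ln\ln T)$. Hence $C^k$ and $c^{-k}$ are $T^{o(1)}$, and $d=k^{-a+o(1)}$. Up to factors $T^{o(1)}$,
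$$Tk^{-k/2}=\frac TE,\qquad\Big(\frac kd\Big)^{2k-1}=E^{4+4a}=\frac TE,\qquad\Big(\frac{\sqrt k}d\Big)^{2k/3}T^{2/3}=E^{\frac{2+4a}3}T^{2/3}=\frac TE.$$
So Theorems 4 and 5 match.

For (2), we have $d=\sqrt k$, and the same computation applies with $a=-1/2$.

For (3), suppose first that $\delta\ge T^{-o(1)}$. For each fixed $k$, Theorem 5 gives $\limsup R_T^\star/T\le(C/\sqrt k)^k$, which tends to zero as $k$ grows. Otherwise there is $b>0$ such that $\delta\le T^{-b}$ for infinitely many $T$. Fix $k\ge k_0$ with $(2k-1)b\ge1$. Theorem 4 then gives linear regret along those horizons, and for all horizons when $\delta=0$. ∎

## 5 Conclusions and open problems

A second price helps to the extent that the learner can infer how sellers are matched with distant buyers. A density bound says nothing about this matching, so every nontrivial cap costs a constant fraction of the gain from trade. Gaussian noise makes the matching recoverable from small spreads, but the cap raises the regret exponent from $2/3$ to $4/5$.

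Two quantitative gaps remain. Our bounds on $\alpha^\star(\delta)$ differ by a factor that tends to $\sqrt8$ as $\delta\to0$. For a fixed cap, Theorems 4 and 5 agree only up to a factor $T^{O(1/\ln\ln T)}$.

Our Gaussian analysis also uses the exact variance and the untruncated tails of the noise. We leave open the rates for an unknown variance and for other noise distributions.

## References

- Y. Azar, A. Fiat, F. Fusco. An α-regret analysis of adversarial bilateral trade. NeurIPS, 2022.
- D. Batenkov, L. Demanet, H. N. Mhaskar. Stable soft extrapolation of entire functions. *Inverse Problems*, 2019.
- M. Bernasconi, M. Castiglioni, A. Celli, F. Fusco. No-regret learning in bilateral trade via global budget balance. STOC, 2024.
- T. T. Cai, M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 2011.
- N. Cesa-Bianchi, T. Cesari, R. Colomboni, F. Fusco, S. Leonardi. Bilateral trade: a regret minimization perspective. arXiv:2109.12974, 2021.
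- N. Cesa-Bianchi, T. Cesari, R. Colomboni, F. Fusco, S. Leonardi. Repeated bilateral trade against a smoothed adversary. arXiv:2302.10805, 2023.
- H. Chen, Y. Jin, P. Lu, C. Zhang. Tight regret bounds for fixed-price bilateral trade. arXiv:2504.04349, 2025.
- L. Demanet, A. Townsend. Stable extrapolation of analytic functions. *Foundations of Computational Mathematics*, 2019.
- Y. Jin. Tight regret bounds for bilateral trade under semi feedback. arXiv:2601.16412, 2026.
- T. Lattimore. Minimax regret for partial monitoring: infinite outcomes and Rustichini's regret. COLT, 2022.
- O. Lepski, A. Nemirovski, V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 1999.
- A. Lunghi, M. Castiglioni, A. Marchesi. Better regret rates in bilateral trade via sublinear budget violation. SODA, 2026.
- R. B. Myerson, M. A. Satterthwaite. Efficient mechanisms for bilateral trading. *Journal of Economic Theory*, 1983.
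- D. A. Spielman, S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *Journal of the ACM*, 2004.
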